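# The critical shift of the moving Hermite window and its application to 1D forward Kolmogorov equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving-window technique of Luo and Yau stores a function in $N+1$ Hermite functions and re-projects it whenever their translating factor changes. We ask what becomes of the part that the window leaves behind. Take the scaling factor to be $1$, let the window advance by equal shifts $\delta$, and put $\tau=\delta\sqrt{2N+2}$. We prove that the repeated projections of a nonzero $L^2$ function agree with a single projection onto the last window, as $N\to\infty$ and uniformly in the number of shifts, if and only if $\tau\to\infty$. For the Gaussian $e^{-x^2/2}$ the discrepancy is $O(\tau^{-1/2}+N^{-1/4})$, and the power of $\tau$ is optimal. If $\tau\to\tau_*<\infty$, part of what leaves at the rear of the window re-enters at its front. For $\tau_*\le2\pi$ the function returns undistorted, multiplied by $(-1)^Ne^{-\tau_*/2}$. For $\tau_*>2\pi$ it splits into wave packets, whose energies we find in closed form. For $\tau<\pi$ and every $N$, the eigenvalues of the shift matrix lie on one circle. As an application, we compute the spurious copies produced by the Hermite spectral method for the constant-coefficient forward Kolmogorov equation, when the ratio of the diffusion to the convection relative to the window is of order $N^{-1/2}$.

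## I. Introduction

A real-time solver for nonlinear filtering (NLF) has to carry a conditional density in a small number of coefficients. In the algorithm of Yau and Yau [1], this density is propagated between observations by a forward Kolmogorov equation (FKE). Luo and Yau [2] discretized the FKE by the Hermite spectral method (HSM). Since finitely many Hermite functions see only a bounded interval, the window, they added a translating factor $\beta$. When the density drifts, $\beta$ is changed and the density is expanded again.

Let $P^\beta$ be the orthogonal projection onto the first $N+1$ Hermite functions centered at $\beta$. After $m$ shifts of length $\delta$, a function $u$ has been replaced by
$$u_m=P^{m\delta}P^{(m-1)\delta}\cdots P^{\delta}P^0u. \tag{1.1}$$
One expects $u_m$ to be close to $P^{m\delta}u$. In particular, a secondary peak that has been left behind should be forgotten. In [2], frequent shifts are avoided because of their cost. Our question is whether the frequency also affects the result: *does a moving window forget what it leaves behind?*

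Translated Hermite bases have been studied in several forms. Adaptive bases for the Zakai equation appear in [3], and continuously moving bases in [4]. Xia, Shao and Chou [5], [6] proposed moving techniques driven by indicators and gave error estimates for them. Hu and Yu [7] bounded the projection error by spatial and frequency tails. These estimates are informative while the function remains resolved by the window. They do not describe the part that crosses its edge.

The closest earlier work concerns the limit $\delta\to0$ at fixed $N$, where (1.1) becomes a unitary group generated by a truncated derivative. Reflection at the last Hermite mode is a familiar cause of recurrence in kinetic simulations [8], [9]. In quantum optics the same group is a Zeno dynamics. Raimond et al. [10] found, numerically and by a semiclassical argument, that a wave packet which hits the boundary of the window in phase space reappears on the other side. Cunden, Facchi and Ligabò [11] proved that the symbol of the generator converges, and discussed the dynamics formally. Splitting of wave packets under truncated observables was observed numerically in [12]. The wrap-around picture is due to these authors. Reflection by a string of projections at a finite rate has been studied for other models, for example in [13], [14].

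Here the shift is positive, so that every step loses norm. We show that the outcome is governed by $\tau=\delta\sqrt{2N+2}$.

- For $\tau<\pi$ there is an exact conservation law at every $N$. The norm $\|u_m\|$ is comparable to $e^{-m\delta^2/4}\|u_0\|$, however far the window has travelled (Theorem 2.1).
- As $N\to\infty$, the window forgets if and only if $\tau\to\infty$ (Theorem 3.1).
- When $\tau$ has a finite limit, the part that returns after the first passage, which we call the ghost, is given explicitly (Theorem 3.2).
- A similar formula holds for the constant-coefficient FKE with weak diffusion (Theorem 4.1).

To our knowledge these results are new. They concern a window with prescribed equal shifts in one direction. We do not analyze the feedback from the observations to the position of the window.

Section II collects the facts on Hermite functions and proves the conservation law. Section III determines the critical shift. Section IV treats the FKE and discusses the choice of the shift. The two appendices prove the scattering statement used in Sections III and IV.

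## II. Generalized Hermite functions and the shift matrix

A dilation reduces any scaling factor $\alpha$ to $1$ and replaces $\delta$ by $\alpha\delta$, so we take $\alpha=1$. Let $h_k$, $k\ge0$, be the orthonormal Hermite functions in the complex space $L^2(\mathbb R)$. Let $P_k$ be the orthogonal projection onto $\mathcal R_k=\operatorname{span}\{h_0,\dots,h_k\}$. Put
$$P=P_N,\qquad Q=I-P,\qquad R=\sqrt{2N+2},\qquad \tau=\delta R .$$
By the window we mean the interval $[\beta-R,\beta+R]$. With $Uv=v(\cdot+\delta)$, the *shift matrix* is the contraction $T=PUP$ on $\mathcal R_N$. Then $u_m(\cdot+m\delta)=T^mPu$, and the discrepancy to be studied is
$$\mathcal E_m(u):=\|u_m-P^{m\delta}u\|=\|T^mPu-PU^mu\|. \tag{2.1}$$

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $N$, $\delta$, $m$ and the mode indices. The following properties are classical.

1) For the unitary Fourier transform, $\hat h_k=(-i)^kh_k$. Also $(x^2-\partial_x^2)h_k=(2k+1)h_k$.

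2) We have $xh_k=\sqrt{k/2}\,h_{k-1}+\sqrt{(k+1)/2}\,h_{k+1}$ and $(x+\partial_x)h_k=\sqrt{2k}\,h_{k-1}$.

3) For $\zeta\in\mathbb C$, the unit vector $Z_\zeta=e^{-|\zeta|^2/2}\sum_k(-\zeta)^kh_k/\sqrt{k!}$ is a multiple of $e^{-x^2/2-\sqrt2\zeta x}$. Hence $UZ_\zeta$ is a unimodular multiple of $Z_{\zeta+\delta/\sqrt2}$. The number $\|P_kZ_\zeta\|^2$ is the probability that a Poisson variable of mean $|\zeta|^2$ is at most $k$. It decreases in $|\zeta|$, so
$$\|P_kUZ_\zeta\|\le\|P_kZ_\zeta\|\qquad\text{if }\operatorname{Re}\zeta\ge0. \tag{2.2}$$

4) (Plancherel–Rotach, [15, Theorem 8.22.9].) For fixed $\epsilon>0$, uniformly in $|\xi|\le(1-\epsilon)\sqrt{2k+1}$,
$$h_k(\xi)=\sqrt{2/\pi}\,(2k+1-\xi^2)^{-1/4}\left[\cos\Theta(k,\xi)+O(k^{-1})\right], \tag{2.3}$$
where $\Theta(k,\xi)=k\pi/2-\int_0^\xi\sqrt{2k+1-t^2}\,dt$.

### A. A conservation law for small shifts

**Theorem 2.1.** *Let $N\ge0$ and $0<\tau<\pi$. Every eigenvalue of $T$ has modulus $e^{-\delta^2/4}$. Moreover, for all $u\in L^2(\mathbb R)$ and $m\ge0$,*
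$$K^{-1}e^{-m\delta^2/4}\|Pu\|\le\|u_m\|\le Ke^{-m\delta^2/4}\|Pu\|,\qquad K=\frac{e^{\tau/2}}{\sqrt{\cos(\tau/2)}}. \tag{2.4}$$

*Proof.* Let $A$ be the restriction of $\frac\delta2(x+\partial_x)$ to $\mathcal R_N$. By property 2), $\|A\|\le\tau/2$. The operator $E=e^A$ maps $ph_0$ to $p(\cdot+\delta/2)h_0$ for every polynomial $p$ of degree at most $N$. Since
$$h_0(x+\delta)h_0(x)=e^{-\delta^2/4}h_0(x+\delta/2)^2,$$
a change of variable gives $\langle Uv,Ew\rangle=e^{-\delta^2/4}\langle Ev,w\rangle$ for $v,w\in\mathcal R_N$. Therefore
$$e^{\delta^2/4}T=(E^*)^{-1}E=:M .$$
It follows that $M^*EM=E$, so $M$ preserves the Hermitian form of $\operatorname{Re}E=(E+E^*)/2$.

On the disc $|z|\le\tau/2$ we have $e^{-\tau/2}\cos(\tau/2)\le\operatorname{Re}e^z\le e^{\tau/2}$. The contraction $2A/\tau$ has a unitary dilation [16], so $\operatorname{Re}E$ satisfies the same two bounds. Thus $M$ is unitary for the scalar product defined by $\operatorname{Re}E$. Both assertions follow. $\square$

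The invariant form of a matrix $(E^*)^{-1}E$ is a classical device; see [17]. Corollary 3.1 below shows that the range $\tau<\pi$ cannot be enlarged to any longer interval.

### B. An example

Take $N=25$ and move the center from $0$ to $16.5$. These are the truncation mode and the outermost center of the first filtering experiment in [2]. Let $u=h_0$. By property 3), a single shift leaves a function of norm less than $10^{-15}$. By (2.4), $1650$ shifts of length $0.01$ leave a function of norm greater than $0.92$.

## III. Convergence analysis of the moving window

From now on $\delta$ may depend on $N$. Limits are taken as $N\to\infty$ along any sequence, and $o(1)$ for functions refers to the $L^2$ norm.

**Theorem 3.1.** *Let $u\in L^2(\mathbb R)$, $u\ne0$. Then $\sup_m\mathcal E_m(u)\to0$ if and only if $\tau\to\infty$. If $u=h_0(\cdot+y)$ with $y\ge0$, then for all $N$ and $\delta$, with an absolute constant,*
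$$\sup_{m\ge0}\mathcal E_m(u)\lesssim\left(\tau^{-1}+R^{-1}\right)^{1/2}. \tag{3.1}$$

To describe the case of a finite limit $\tau_*$, we attach to a finite family of distinct angles $\theta_j\in(0,\pi)$ the numbers
$$s_j=\sin\theta_j,\qquad w_j=s_j\,e^{-\tau_*s_j/2}\prod_{j'\ne j}\left|\frac{\sin\frac12(\theta_j+\theta_{j'})}{\sin\frac12(\theta_j-\theta_{j'})}\right|. \tag{3.2}$$

**Theorem 3.2.** *Let $u\in L^2(\mathbb R)$ and $\tau\to\tau_*\in[0,\infty)$.*

*1) If $\tau_*\le2\pi$, then for each integer $k_0\ge1$, uniformly in $m\delta\le2k_0R$,*
$$u_m=P^{m\delta}\sum_{k=0}^{k_0}(-1)^{kN}e^{-k\tau_*/2}\,u(\cdot-2kR)+o(1). \tag{3.3}$$

*2) For any $\tau_*$, let $\theta_0=\pi/2$, and let $\cos\theta_j=2\pi j/\tau_*$ for the integers $j$ with $0<2\pi|j|<\tau_*$. If $m\delta/R$ converges to a point of $(1,1+2\min_js_j)$, then $P^{m\delta}u\to0$, while*
$$\|u_m\|^2\to G(\tau_*)\|u\|^2,\qquad G(\tau_*)=\sum_j\frac{2w_0w_j}{1+s_j}>0. \tag{3.4}$$

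The $j$th term of (3.4) is the relative energy of a wave packet with frequency $2\pi j/\delta$.

### A. Large shifts

Adding the errors of the individual shifts by the triangle inequality is too crude for (3.1). We need two lemmas, which allow errors near the last mode to be added in squares. The first uses Szegő's method of bounding a polynomial through the logarithmic integral of a weight [15]. The second is a discrete smoothing estimate in the sense of Kato [18]. All constants in this subsection are absolute.

**Lemma 3.1.** *There is $C_0\ge1$ such that, for $\tau\ge1$, $0\le l\le\min(N,R)$, $\vartheta\in\mathbb R$ and $v\in\mathcal R_N$,*
$$|\langle v,h_{N-l}\rangle|\lesssim e^{C_0\sqrt l}\,\|(U-e^{i\vartheta})v\|.$$

*Proof.* Normalize so that $\|(U-e^{i\vartheta})v\|=1$. Put $k=N-l$, and write $\hat v=ph_0$ and $h_k=p_kh_0$ with polynomials $p,p_k$. Let $J$ be the compression to $\mathcal R_N$ of multiplication by the variable. By property 2), $\|J\|<R$. The zeros of $p_k$ are eigenvalues of a submatrix of $J$, so they lie in $(-R,R)$.

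We have $p(J)h_0=\hat v$ and $p_k(J)h_0=h_k$. Since $(p_k(\xi)-p_k(J))(\xi-J)^{-1}$ is a polynomial in $J$ of degree less than $k$,
$$p_k(\xi)\langle(\xi-J)^{-1}h_0,h_k\rangle=\langle(\xi-J)^{-1}h_k,h_k\rangle .$$
Hence
$$\langle\hat v,h_k\rangle=\frac1{2\pi i}\oint\frac{p(\xi)}{p_k(\xi)}\,\langle(\xi-J)^{-1}h_k,h_k\rangle\,d\xi .$$
We integrate over the ellipse $\xi=R(z+z^{-1})/2$, $|z|=1-\epsilon$, where $\epsilon=1/(2\sqrt{l+1})$. Its length is $O(R)$, and its distance from $[-R,R]$ is at least $R\epsilon^2/2$. The rational function $z^lp(\xi)/p_k(\xi)$ of $z$ has no pole in $|z|<1$. The Poisson inequality for its logarithm gives
$$|\langle v,h_k\rangle|\lesssim\epsilon^{-2}(1-\epsilon)^{-l}\exp\left(\frac{2}{\pi\epsilon}\int_0^\pi\log^+\left|\frac{\hat v}{h_k}\right|(R\cos\theta)\,d\theta\right).$$
It remains to bound the integral by an absolute constant. Write $\hat v/h_k=F_1/(F_2F_3)$, where
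$$F_3=e^{i\tau\cos\theta}-e^{i\vartheta},\qquad F_1=\sqrt{R\sin\theta}\,F_3\,\hat v(R\cos\theta),\qquad F_2=\sqrt{R\sin\theta}\,h_k(R\cos\theta).$$
Both $F_1$ and $F_2$ have norm at most $1$ in $L^2(0,\pi)$. This bounds the integrals of $\log^+|F_1|$ and $\log^+|F_2|$.

The mean of $\log|R\cos\theta-\xi_0|$ equals $\log(R/2)$ for every $\xi_0\in[-R,R]$. The leading coefficient of $p_k$ is $\sqrt{2^k/k!}$, so
$$\exp\left(\frac1\pi\int_0^\pi\log|F_2|^2d\theta\right)=\frac R{2\sqrt\pi}\,e^{-(N+1)}\frac{(N+1)^k}{k!}.$$
By Stirling's formula this is bounded below, because $l\le R$. Thus $\int\log^-|F_2|\lesssim1$.

Finally, $\int_{-1}^1\big|\log|e^{i\tau c}-e^{i\vartheta}|\big|^3dc\lesssim1$ for $\tau\ge1$, by periodicity. Since $(1-c^2)^{-1/2}\in L^{3/2}(-1,1)$, Hölder's inequality gives $\int\log^-|F_3|\,d\theta\lesssim1$. $\square$

**Lemma 3.2.** *For $\tau\ge1$, $0\le l\le N$, $1\le m\le3R^2$ and any scalars $\gamma_n$,*
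$$\Big\|\sum_{n<m}\gamma_nT^nh_{N-l}\Big\|\lesssim e^{C_0\sqrt l}\Big(\sum_{n<m}|\gamma_n|^2\Big)^{1/2}.$$

*Proof.* If $l>R$, the Cauchy–Schwarz inequality suffices, since $\sqrt m\lesssim l$. Let $l\le R$ and $v\in\mathcal R_N$. Put $y_n=T^{*n}v$ and $Y(\vartheta)=\sum_{n<m}e^{in\vartheta}y_n$. Then
$$(I-e^{i\vartheta}U^*)Y=v-e^{im\vartheta}y_m-\sum_{n<m}e^{i(n+1)\vartheta}QU^*y_n .$$
Since $\|QU^*y_n\|^2=\|y_n\|^2-\|y_{n+1}\|^2$, the squared norm of the right side has mean $2\|v\|^2$ over $\vartheta$. Lemma 3.1 applied to $Y(\vartheta)$, together with Parseval's identity, yields
$$\sum_{n<m}|\langle v,T^nh_{N-l}\rangle|^2\lesssim e^{2C_0\sqrt l}\|v\|^2.$$
The assertion is the dual inequality. $\square$

*Proof of (3.1) and of sufficiency in Theorem 3.1.* Since $\mathcal E_m(u)\le2\|u\|$, we may assume $\tau\ge1$. Put $\varepsilon^2=\tau^{-1}+R^{-1}$ and $f_m=U^mu=Z_{\zeta_m}$, where $\zeta_m=(y+m\delta)/\sqrt2$.

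The function $e^{-\zeta^2}\zeta^{2k}/k!$ is unimodal on $[0,\infty)$. Its maximum and its integral are both $O((k+1)^{-1/2})$. Comparing a sum with an integral, we get for every integer $l\le N$
$$\sum_{m\ge0}|\langle f_m,h_{N-l}\rangle|^2\lesssim\frac{1+\delta^{-1}}{\sqrt{N-l+1}}\lesssim\varepsilon^2(1+|l|)^{1/2}. \tag{3.5}$$

*Step 1: a smooth substitute for $Q$.* Let $\mathcal C$ be the broken line from $-i$ through $1$ to $i$. Define
$$\psi(w)=\exp\left(16C_0^2-\frac{16C_0^2}{1+w^2}\right),\qquad\chi_l=\frac1{2\pi i}\int_{\mathcal C}e^{-wl}\psi(w)\frac{dw}w .$$
The function $\psi$ is bounded in the square with vertices $\pm1,\pm i$, and $\psi(0)=1$. On the boundary of the square, $\operatorname{Re}(1+w^2)^{-1}\ge1/(4|\operatorname{Re}w|)$. Hence, on that boundary,
$$e^{-|l||\operatorname{Re}w|}\,|\psi(w)|\lesssim e^{-4C_0\sqrt{|l|}}. \tag{3.6}$$
So $|\chi_l|\lesssim e^{-4C_0\sqrt l}$ for $l\ge0$. By Cauchy's formula, $1-\chi_l$ is the integral over the left half of the boundary. So $|1-\chi_l|\lesssim e^{-4C_0\sqrt{|l|}}$ for $l<0$.

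Let $X$ be the operator with $Xh_{N-l}=\chi_lh_{N-l}$, and set
$$V_m=P(I-X)f_m,\qquad q_m=Q(I-X)f_m,\qquad d_m=PXf_{m+1}-PUXf_m .$$
By (3.5),
$$\sum_m\left(\|PXf_m\|^2+\|q_m\|^2\right)\lesssim\varepsilon^2. \tag{3.7}$$

*Step 2: the vectors $d_m$ are concentrated near the last mode.* Let $E_wh_{N-l}=e^{-wl}h_{N-l}$. Then $Xf_m=\frac1{2\pi i}\int_{\mathcal C}E_wf_m\,\psi(w)\,dw/w$. For $w\in\mathcal C$, the vector $E_wf_m$ is a multiple of $Z_{e^w\zeta_m}$, and $\operatorname{Re}(e^w\zeta_m)\ge0$. By (2.2), for $0\le l\le N$,
$$|\langle UE_wf_m,h_{N-l}\rangle|^2\le\|P_{N-l}E_wf_m\|^2=\sum_{l'=l}^Ne^{-2l'\operatorname{Re}w}|\langle f_m,h_{N-l'}\rangle|^2 .$$
We sum over $m$ and use (3.5), (3.6) and Minkowski's inequality. The term $PXf_{m+1}$ is estimated directly by (3.5). This gives
$$\Big(\sum_m|\langle d_m,h_{N-l}\rangle|^2\Big)^{1/2}\lesssim\varepsilon\,e^{-2C_0\sqrt l}. \tag{3.8}$$

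*Step 3: summation.* The definitions give $TV_m-V_{m+1}=d_m-PUq_m$. Therefore
$$T^mPu-V_m=T^mPXf_0+\sum_{n<m}T^{m-1-n}d_n-\sum_{n<m}T^{m-1-n}PUq_n .$$
Denote the last sum by $\Sigma_m$. Then $\Sigma_{m+1}=PU(\Sigma_m+q_m)$ and $\Sigma_m\perp q_m$. Hence $\|\Sigma_m\|^2\le\sum_n\|q_n\|^2\lesssim\varepsilon^2$.

In the other sum we expand $d_n$ in the functions $h_{N-l}$. For $m\le3R^2$, Lemma 3.2 and (3.8) bound its norm by a constant times $\varepsilon\sum_le^{-C_0\sqrt l}$. With (3.7), this proves $\mathcal E_m(u)\lesssim\varepsilon$ for $m\le m_*:=\lceil2R/\delta\rceil$, since $m_*\le3R^2$.

For $m>m_*$, contractivity and (2.2) give $\mathcal E_m(u)\le\mathcal E_{m_*}(u)+2\|Pf_{m_*}\|$. As $\zeta_{m_*}^2\ge4(N+1)$, Chebyshev's inequality for the Poisson law gives $\|Pf_{m_*}\|\lesssim R^{-1}$. This proves (3.1).

The functions $h_0(\cdot+y)$, $y\ge0$, span a dense subspace. Indeed, if $v$ is orthogonal to all of them, the entire function $v*h_0$ vanishes on a half-line, and so $v=0$. Since $\mathcal E_m$ is a seminorm bounded by $2\|\cdot\|$, sufficiency follows for every $u$. $\square$

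### B. Critical shifts

We describe one encounter of a wave packet with the edge of the window. A diffusion parameter $\mu\ge0$ is included for use in Section IV. Thus $U$ now denotes the Fourier multiplier $a(\xi/R)$, where
$$a(c)=\exp\left(\tau(ic-\mu c^2)\right), \tag{3.9}$$
and $T=PUP$. The pure shift is the case $\mu=0$.

Let $\mu$ be fixed and $\tau\to\tau_*<\infty$. Fix $c_0\in(-1,1)$, with $c_0=0$ if $\mu>0$. Put $\lambda=a(c_0)$, so that $|\lambda|=1$. If $\mu=0$, the real solutions of $a(c)=\lambda$ are $c_j=c_0+2\pi j/\tau$, $j\in\mathbb Z$. If $\mu>0$, the only one is $c_0$. Let
$$\mathcal J=\{j:\lim|c_j|<1\},\qquad\mathcal G=\{j:\lim|c_j|=1\}.$$
For $j\in\mathcal J$ and large $N$, write $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$ with $\theta_j\in(0,\pi)$.

A *packet* is a function
$$\Psi[c,y,\phi](x)=e^{iRcx}\phi(x-y).$$
Here $c$, $y$ and $\phi$ may depend on $N$. We require that $|c|\le1$, that $|y|\lesssim R$, and that $\hat\phi$ be supported in a fixed interval and bounded in $C^2$. Constants may depend on these bounds and on the fixed parameters.

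Since $\|(x^2-\partial_x^2-y^2-R^2c^2)\Psi\|\lesssim R$, property 1) gives, for fixed $\epsilon>0$,
$$\|Q\Psi\|\lesssim R^{-1}\ \text{ if }\ \frac{y^2}{R^2}+c^2\le1-\epsilon,\qquad\|P\Psi\|\lesssim R^{-1}\ \text{ if }\ \frac{y^2}{R^2}+c^2\ge1+\epsilon. \tag{3.10}$$
The free evolution maps packets to packets as long as $m\delta\lesssim R$:
$$U^m\Psi[c_j,y,\phi]=\lambda^m\Psi[c_j,y-m\delta,\phi_m],\qquad\hat\phi_m(\eta)=e^{-\mu m\delta\eta^2/R}\hat\phi(\eta). \tag{3.11}$$

Finally, if $\mu>0$ or $\tau\le2\pi$, we define
$$r(\tau,\mu)=\exp\left(-\frac2\pi\int_0^1\arg\left[\frac{e^{\tau(ic-\mu c^2)}-1}{i\tau c}\right]\frac{dc}{c\sqrt{1-c^2}}\right). \tag{3.12}$$
The argument is taken continuous and zero at $c=0$. For $\tau=0$ the bracket is read as $1+i\mu c$. If $\mu=0$ the argument is $\tau c/2$, so $r(\tau,0)=e^{-\tau/2}$.

**Proposition 3.1.** *There are bounded numbers $S_j$, $j\in\mathcal J$, depending on $N$ but not on $y$ or $\phi$, with the following property. Let $\epsilon>0$, $|y|\le R(s_0-\epsilon)$ and $\Psi=\Psi[c_0,y,\phi]$. Put*
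$$F=\Psi+\sum_{j\in\mathcal J}S_j\,\Psi\big[c_j,\ y+R(s_0+s_j),\ \phi^{(j)}\big],\qquad\hat\phi^{(j)}(\eta)=e^{\frac i2(\cot\theta_0+\cot\theta_j)\eta^2}\hat\phi(\eta).$$
*Then $T^mP\Psi=PU^mF+o(1)$, uniformly in $0\le m\delta\le y+R(s_0+2\min_{j\in\mathcal J}s_j-\epsilon)$. Furthermore:*

*(a) If $\mu=0$, then $|S_j|^2\to w_0w_j/\sin^2\frac12(\theta_0+\theta_j)$, where the right side is formed from the limiting angles.*

*(b) If $c_0=0$ and $\mathcal J=\{0\}$, then $S_0=(-1)^Nr(\tau_*,\mu)+o(1)$.*

The proof is given in Appendices A and B.

*Proof of Theorem 3.2.* All the operators involved are uniformly bounded, so we may assume $\hat u\in C_c^\infty$. We take $\mu=0$ and $c_0=0$.

1) Here $\mathcal J=\{0\}$, $s_0=1$ and $\phi^{(0)}=\phi$. Let $m_k=\lfloor2kR/\delta\rfloor$. We claim that, uniformly in $m_k\le m\le m_{k+1}$,
$$T^mPu=PU^m\left[S_0^k\,u(\cdot-2kR)+S_0^{k+1}u(\cdot-2(k+1)R)\right]+o(1). \tag{3.13}$$
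For $k=0$ this is Proposition 3.1. At $m=m_{k+1}$ the first term is $o(1)$ by (3.10). By (3.11), the second is the projection of a packet with $0\le y<\delta$. The proposition applies to that packet, and $T$ does not increase the earlier error. This proves (3.13) by induction.

The remaining translates $u(\cdot-2k'R)$, $k'\le k_0$, contribute $o(1)$ by (3.10). Part (b) now gives (3.3).

2) Apply the proposition with $y=0$. At the time considered, (3.10) shows that $P$ removes the original packet and retains each of the others, up to $o(1)$. The latter have disjoint Fourier supports for large $N$. Hence $\|u_m\|^2=\sum_j|S_j|^2\|u\|^2+o(1)$. Use (a) and $\sin^2\frac12(\frac\pi2+\theta_j)=\frac12(1+s_j)$. $\square$

*Proof of necessity in Theorem 3.1.* If $\tau\not\to\infty$, then $\tau\to\tau_*<\infty$ along a subsequence. Along it, $\liminf\sup_m\mathcal E_m(u)^2\ge G(\tau_*)\|u\|^2>0$ by Theorem 3.2. $\square$

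### C. Sharpness of the estimates

**Corollary 3.1.** *Consider the pure shift.*

*1) We have $\liminf_{\tau\to\infty}\tau G(\tau)\ge1/(2\pi)$. Hence $\tau^{-1}$ in (3.1) cannot be replaced by a function that is $o(\tau^{-1})$.*

*2) For fixed $\tau\in(\pi,3\pi)$, we have $\sup_me^{m\delta^2/4}\|T^m\|\to\infty$ as $N\to\infty$. Hence (2.4) fails for every constant $K$ independent of $N$.*

*Proof.* 1) For $c=\cos\theta$ and $c'=\cos\theta'$, with sines $s$ and $s'$, put
$$\Lambda(c,c')=\log\frac{1-cc'+ss'}{|c-c'|}=2\sum_{k\ge1}\frac{\sin k\theta\,\sin k\theta'}k .$$
The series shows that $\int_{-1}^1\Lambda(c,c')\,dc'=\pi s$. The product in (3.2) equals $\exp\sum_{j'\ne j}\Lambda(c_j,c_{j'})$, where $c_j=2\pi j/\tau$.

For $|c|\le1-2\epsilon$, write $\Lambda(c,c')=\log^+(\epsilon/|c-c'|)+\Lambda_c(c')$. Extended by zero, the functions $\Lambda_c$ form a compact subset of $W^{1,1}(\mathbb R)$. By Euler's summation formula and the Riemann–Lebesgue lemma,
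$$\sum_{j'}\Lambda_c(c_{j'})=\frac\tau{2\pi}\int\Lambda_c+o(1)$$
uniformly in $c$. By Stirling's formula, the sum of the $\log^+$ term over $j'\ne j$ equals $\tau/2\pi$ times its integral, minus $\log(\epsilon\tau)$, plus $o(1)$. Since $\Lambda_c(c)=\log(2s^2/\epsilon)$, we obtain
$$\sum_{j'\ne j}\Lambda(c_j,c_{j'})=\frac{\tau s_j}2-\log(2\tau s_j^2)+o(1).$$
Thus $w_j=(1+o(1))/(2\tau s_j)$ uniformly for $|c_j|\le1-2\epsilon$. We keep only these terms in (3.4) and then let $\epsilon\to0$. This gives
$$\liminf\tau G(\tau)\ge\frac1{4\pi}\int_0^\pi\frac{d\theta}{1+\sin\theta}=\frac1{2\pi}.$$

2) Let $c=\pi/\tau$ and $s=\sqrt{1-c^2}$. For $c_0=\pm c$, the frequencies in $\mathcal J$ are exactly $\pm c$. Start from $\Psi[c,0,\phi^+]+\Psi[-c,0,\phi^-]$, and iterate Proposition 3.1 as in (3.13), with $m_k=\lfloor2kRs/\delta\rfloor$.

Each passage multiplies the vector $(\hat\phi^+(\eta),\hat\phi^-(\eta))$ by a $2\times2$ matrix $\mathcal M(\eta)$, apart from a common unimodular factor. From any subsequence we can extract one along which the numbers $S_j$ converge. By (a), the diagonal entries of the limiting matrix are constants of modulus $e^{-\tau s/2}/c$ multiplied by $e^{\pm i\eta^2c/s}$.

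At some $\eta_0$ these two entries are equal. The trace then shows that $\mathcal M(\eta_0)$ has spectral radius at least $e^{-\tau s/2}/c$. We concentrate $\hat\phi^\pm$ near $\eta_0$ and use $m_k\delta^2/4\to k\tau s/2$. For every $k$, this yields
$$\liminf e^{m_k\delta^2/4}\|T^{m_k}\|\ge(\tau/\pi)^k .\qquad\square$$

**Remark 3.1.** The ghost energy is not monotone in the shift. It equals $e^{-\tau}$ for $\tau\le2\pi$. For $2\pi<\tau\le4\pi$ and $s=\sqrt{1-4\pi^2/\tau^2}$, formula (3.4) reads
$$G(\tau)=\frac{(1+s)^2e^{-\tau}+4s\,e^{-\tau(1+s)/2}}{(1-s)^2}.$$
Table I lists some values. For large $\tau$, (3.1) and Corollary 3.1 show that $G(\tau)$ is of exact order $1/\tau$.

**Table I.** The ghost energy, evaluated from (3.4).

| $\tau$ | $1$ | $\pi$ | $2\pi$ | $7$ | $10$ | $4\pi$ |
|---|---|---|---|---|---|---|
| $G(\tau)$ | $0.37$ | $0.043$ | $0.0019$ | $0.042$ | $0.012$ | $0.0022$ |

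## IV. Application to 1D forward Kolmogorov equation

### A. Formulation and the spurious copies

The density of a signal with constant drift $f$ and constant diffusion rate $\nu\ge0$ satisfies
$$u_t=\mathcal Lu:=\nu u_{xx}-fu_x,\qquad u(\cdot,0)=\sigma_0\in L^2(\mathbb R). \tag{4.1}$$
Let the window be centered at $\kappa t$, where $\kappa>f$. The case $\kappa<f$ is its mirror image. With no observations and exact off-line data, the scheme of [2] on these windows is
$$u^0=P^0\sigma_0,\qquad u^{m+1}=P^{\kappa t_{m+1}}e^{\Delta t\mathcal L}u^m,\qquad t_m=m\Delta t. \tag{4.2}$$
The semi-discrete HSM instead seeks $u_N(t)$ in the range of $P^{\kappa t}$ with
$$P^{\kappa t}(\partial_tu_N-\mathcal Lu_N)=0,\qquad u_N(0)=P^0\sigma_0. \tag{4.3}$$
The relevant parameters are
$$\delta=(\kappa-f)\Delta t,\qquad\tau=\delta R,\qquad\mu=\frac{\nu R}{\kappa-f}.$$

**Theorem 4.1.** *Fix $\sigma_0$, and let $\nu,f,\kappa,\Delta t$ depend on $N$ so that $\mu$ is constant and $\tau\to\tau_*<\infty$. If $\mu=0$, assume $\tau_*\le2\pi$. Put $r=r(\tau_*,\mu)$. Then for each integer $k_0\ge1$, uniformly in $(\kappa-f)t_m\le2k_0R$,*
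$$u^m=P^{\kappa t_m}\sum_{k=0}^{k_0}(-1)^{kN}r^k\,u(\cdot-2kR,t_m)+o(1), \tag{4.4}$$
*where $u$ solves (4.1). For constant $\mu\ge0$, the solution of (4.3) satisfies the same formula, uniformly in $(\kappa-f)t\le2k_0R$, with*
$$r=\sqrt{1+\mu^2}-\mu. \tag{4.5}$$

*Proof.* The operator $e^{\Delta t(\mathcal L+\kappa\partial_x)}$ is the multiplier $U$ of (3.9). Hence $u^m(\cdot+\kappa t_m)=T^mP\sigma_0$. For $c_0=0$ the assumptions give $\mathcal J=\{0\}$. The proof of (3.13) uses only this fact, (3.10) and (3.11), so it applies here. Part (b) of Proposition 3.1 and the density argument give (4.4).

In the moving frame, (4.3) is generated by $P(\mathcal L+\kappa\partial_x)P$. For fixed $N$, we have $T=I+\Delta t\,P(\mathcal L+\kappa\partial_x)P+O(\Delta t^2)$ on the finite-dimensional space $\mathcal R_N$. So (4.2) converges to (4.3) as $\Delta t\to0$, uniformly on bounded time intervals. Choosing $\Delta t$ small enough for each $N$, we obtain (4.4) for (4.3) with $\tau_*=0$. Finally,
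$$\int_0^1\frac{\arctan\mu c}{c\sqrt{1-c^2}}\,dc=\frac\pi2\operatorname{arsinh}\mu,$$
as differentiation in $\mu$ shows. This gives (4.5). $\square$

**Remark 4.1.** The theorem includes a fixed window, $\kappa=0$, with nonzero drift. Luo and Yau advise removing the convection term, since it drives the density out of the window. By (4.5), in the weakly diffusive regime the semi-discrete HSM also returns a definite fraction of that density at the opposite end.

### B. Guidelines of the shift

For a general scaling factor, the quantity to monitor is $\tau=\alpha\delta\sqrt{2N+2}$. The results suggest the following rules.

1) Keep $\tau$ large. The centers used in [2] are $5.5$ apart, with $\alpha=1$ and $N=25$, which gives $\tau\approx40$.

2) Do not tie the shift to the time step when the diffusion is weak. If a uniformly moving window is shifted at every step, refining $\Delta t$ sends $\tau$ to $0$. The ghost is then damped only by the factor (4.5).

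3) Do not rely on the decay of the Hermite coefficients to detect a ghost. When $(\kappa-f)t_m=2R+O(1)$, the output (4.4) is, up to $o(1)$, a multiple of the true density displaced by $2R$. It lies near the center of the window and is well resolved. Since densities in NLF are unnormalized, the factor $r$ gives no warning either.

## V. Conclusions

A Hermite window that advances by equal shifts forgets what it leaves behind, as $N\to\infty$, exactly when the shift is large compared with $N^{-1/2}$. At and below this scale the two ends of the window communicate. We have found the amplitude and the energy of the returning part, an exact conservation law for $\tau<\pi$, and the optimal power of $\tau$ in the Gaussian error bound. For the constant-coefficient FKE with weak diffusion, the numerical solution is asymptotically the projection of a damped periodization of the exact one. Variable coefficients and windows steered by the observations remain open.

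## Appendix A. The amplitudes $S_j$

Near the last mode, $T$ is close to a Toeplitz matrix. We construct a generalized eigenvector of that matrix by Wiener–Hopf factorization; see [19] for the general method. Throughout, $N$ is large, and products run over $\mathcal J\cup\mathcal G$.

Write $a((z+z^{-1})/2)=\sum_{d\in\mathbb Z}a_dz^d$. For $j\in\mathcal J\cup\mathcal G$, define $z_j$ by
$$z_j+z_j^{-1}=2c_j,\qquad|z_j|\le1,\qquad\operatorname{Im}z_j\ge0.$$
Thus $z_j=e^{i\theta_j}$ for $j\in\mathcal J$, and $z_j\to\pm1$ for $j\in\mathcal G$. The entire function
$$D(c)=\frac{a(c)-\lambda}{i\tau\lambda\prod_j(c-c_j)}$$
converges locally uniformly to a function without zeros on $[-1,1]$. For $\tau_*=0$ the limit is $1+i\mu c$. We may therefore expand $\log D(\cos\theta)=\sum_{k\ge0}\gamma_k\cos k\theta$ and put
$$\Gamma(z)=\exp\Big(\frac12\sum_{k\ge1}\gamma_kz^k\Big).$$
The functions $\Gamma^{\pm1}$ are analytic and converge uniformly on a fixed disc of radius greater than $1$. Near the unit circle, $D((z+z^{-1})/2)=e^{\gamma_0}\Gamma(z)\Gamma(1/z)$. Define
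$$W(z)=\frac{\Gamma(z_0)}{\Gamma(z)}\,\frac1{1-z/z_0}\prod_j\frac{1-z_jz_0}{1-z_jz}=\sum_{l\ge0}W_lz^l .$$
For $c=(z+z^{-1})/2$ we have $c-c_j=-(1-z_j/z)(1-z_jz)/(2z_j)$. Hence, just inside the unit circle, $(a(c)-\lambda)W(z)$ is a constant multiple of
$$z^{-1}\,\Gamma(1/z)\prod_{j\ne0}(1-z_j/z).$$
This contains only negative powers of $z$, so
$$\sum_{l'\ge0}a_{l-l'}W_{l'}=\lambda W_l,\qquad l\ge0. \tag{A.1}$$

The poles $z_0$ and $1/z_j$ of $W$ have distinct limits. Removing the principal parts gives
$$W_l=\omega_l+\sum_{j\in\mathcal G}\rho_jz_j^l+b_l,\qquad\omega_l=z_0^{-l}+\sum_{j\in\mathcal J}\rho_jz_j^l,$$
where $b_l$ decays exponentially, uniformly in $N$, and
$$\rho_j=-z_0z_j\frac{\Gamma(z_0)}{\Gamma(1/z_j)}\prod_{j'\ne j}\frac{1-z_{j'}z_0}{1-z_{j'}/z_j}. \tag{A.2}$$
The numbers $\rho_j$ converge. We use the formula for $\omega_l$ for all $l\in\mathbb Z$. The sequences $z_j^{\pm l}$ are eigenvectors of the full convolution by $(a_d)$, with eigenvalue $\lambda$. So (A.1) is equivalent to
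$$\sum_{l'\ge0}a_{l-l'}b_{l'}-\lambda b_l=\sum_{l'<0}a_{l-l'}\Big(\omega_{l'}+\sum_{j\in\mathcal G}\rho_jz_j^{l'}\Big),\qquad l\ge0. \tag{A.3}$$
With $\varphi_j=\Theta(N,Rc_j)$, we set
$$S_j=\rho_j\sqrt{s_j/s_0}\;e^{i(\varphi_0+\varphi_j)},\qquad j\in\mathcal J. \tag{A.4}$$

*Proof of (a).* We pass to the limit, where every $z_j=e^{i\theta_j}$ is unimodular. Then $D(c)=e^{i\tau_*(c-c_0)/2}D_1(c)$, where
$$D_1(c)=\frac{2\sin(\tau_*(c-c_0)/2)}{\tau_*\prod_j(c-c_j)},$$
and $D_1=1$ if $\tau_*=0$. The function $D_1$ is real and has constant sign on $[-1,1]$. Consequently $|\Gamma(e^{i\theta})|^2$ is a constant multiple of $e^{-\frac12\tau_*\sin\theta}|D_1(\cos\theta)|$. Also $|D_1(c_j)|=\prod_{j'\ne j}|c_j-c_{j'}|^{-1}$. By (A.2),
$$|S_j|^2=\frac{s_j}{s_0}\,e^{-\tau_*(s_0+s_j)/2}\,\frac{\prod_{j'\ne j}|c_j-c_{j'}|}{\prod_{j'\ne0}|c_0-c_{j'}|}\;\frac{4s_0^2}{|1-z_jz_0|^2}\;\frac{\prod_{j'\ne0}|1-z_{j'}z_0|^2}{\prod_{j'\ne j}|z_j-z_{j'}|^2}.$$
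Now use $2|c_j-c_{j'}|=|1-z_jz_{j'}|\,|z_j-z_{j'}|$, together with
$$|1-z_jz_{j'}|=2\left|\sin\tfrac12(\theta_j+\theta_{j'})\right|,\qquad|z_j-z_{j'}|=2\left|\sin\tfrac12(\theta_j-\theta_{j'})\right|.$$
This gives (a), because an angle $\theta_{j'}\in\{0,\pi\}$ contributes the factor $1$ to the product in (3.2). $\square$

*Proof of (b).* Here $z_0=i$ and $e^{2i\varphi_0}=(-1)^N$. Either $\mathcal G$ is empty, or it consists of two indices with $z_j\to1$ and $z_j\to-1$, whose factors in (A.2) cancel in the limit. Thus, in the limit,
$$\rho_0=\frac{\Gamma(i)}{\Gamma(-i)}=\exp\Big(i\sum_{k\text{ odd}}\gamma_k\sin\frac{k\pi}2\Big).$$
For odd $k$ we have $\sin(k\pi/2)=\frac1\pi\int_0^\pi\frac{\cos k\theta}{\cos\theta}\,d\theta$. Since $D(-c)=\overline{D(c)}$, the odd part of $\log D(c)$ is $i$ times the argument in (3.12). Hence $\rho_0\to r(\tau_*,\mu)$. $\square$

## Appendix B. The proof of Proposition 3.1

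It remains to prove the approximation of $T^mP\Psi$. Use the basis $e_l=i^{N-l}h_{N-l}$, $l\le N$, so that $\hat e_l=h_{N-l}$. The range of $P$ corresponds to $0\le l\le N$, and that of $Q$ to $l<0$. Sums over $m$ run over the time interval of the proposition, which contains $O(R/\delta)$ integers.

*Step 1: matrix elements.* We claim that, for $0\le l\le N$ and $l'\le N$,
$$|\langle Ue_{l'},e_l\rangle-a_{l-l'}|\lesssim\tau(1+l)R^{-2}e^{-|l-l'|},\qquad|a_d|\lesssim\tau e^{-|d|}\quad(d\ne0). \tag{B.1}$$
On $\mathbb C$ we have $|a(c)-1|\lesssim\tau e^{C|c|^2}$. By Cauchy's estimates this gives the second bound. It also shows that the $p$th Taylor coefficient of $a$ is at most $\tau(C/p)^{p/2}$ in modulus for $p\ge1$.

By property 2), the matrix element of $(\xi/R)^p$ between $h_{N-l}$ and $h_{N-l'}$ is a sum over nearest-neighbor paths of length $p$. A step has weight $\frac12\sqrt{(1+t)_+}$, where
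$$-\frac{l+p}{N+1}\le t\le\frac p{N+1}.$$
Replacing all weights by $\frac12$ and summing the Taylor series produces $a_{l-l'}$. The error is therefore at most
$$\tau\sum_{p\ge\max(1,|l-l'|)}\frac{p(l+p)}{N+1}\left(\frac Cp+\frac C{N+1}\right)^{p/2}.$$
For large $N$ this proves (B.1).

*Step 2: the free solution near the last mode.* Let $j\in\mathcal J$, $|l|\le R$, and let $\eta$ lie in a fixed bounded interval. We expand (2.3), using $\partial_k\Theta=\arccos(\xi/\sqrt{2k+1})$ and $\partial_\xi\Theta=-\sqrt{2k+1-\xi^2}$. This gives
$$h_{N-l}(Rc_j+\eta)=(2\pi Rs_j)^{-1/2}\sum_\pm e^{\pm i(\Phi_j(\eta)-l\theta_j)}\left(1+\epsilon_l^\pm(\eta)\right)+O(R^{-5/2}), \tag{B.2}$$
where
$$\Phi_j(\eta)=\varphi_j-Rs_j\eta+\tfrac12\eta^2\cot\theta_j,\qquad\|\epsilon_l^\pm\|_{C^2}\lesssim\frac{1+|l|}R .$$
Put $x_m=m\delta-y-Rs_0$ and
$$g_m=(2\pi Rs_0)^{-1/2}\int e^{-i(y-m\delta)\eta+i\Phi_0(\eta)}\,\hat\phi_m(\eta)\,d\eta .$$
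The linear part of the phase is $x_m\eta$. Two integrations by parts give
$$|g_m|+\delta^{-1}|g_{m+1}-g_m|\lesssim R^{-1/2}(1+x_m^2)^{-1}. \tag{B.3}$$

The Fourier transform of $\Psi[c,y,\phi]$ at $Rc+\eta$ is $e^{-iy\eta}\hat\phi(\eta)$. We compute $\langle U^mF,e_l\rangle$ by (3.11) and (B.2). The $+$ term of the original packet contributes $\lambda^mg_mz_0^{-l}$. By (A.4) and the definition of $\phi^{(j)}$, the $-$ term of the $j$th new packet contributes $\lambda^mg_m\rho_jz_j^l$. The corrections due to $\epsilon_l^\pm$ are estimated as in (B.3).

The terms with the opposite signs have linear phases $(x_m+2Rs_0)\eta$ and $(x_m-2Rs_j)\eta$. On our time interval these slopes have modulus at least a constant times $R$. Two integrations by parts bound those terms by $O(R^{-5/2})$. Altogether,
$$|\langle U^mF,e_l\rangle-\lambda^mg_m\omega_l|\lesssim(1+|l|)^3\varepsilon_m,\qquad\varepsilon_m=\frac{R^{-3/2}}{1+x_m^2}+R^{-5/2}. \tag{B.4}$$
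For $l<-R$ this bound holds trivially, since its left side is $O(1)$.

*Step 3: the approximate solution.* Let
$$\Omega=\sum_{l=0}^N\Big(\sum_{l'<0}a_{l-l'}\omega_{l'}\Big)e_l .$$
By (B.1), (B.3) and (B.4), $\|PUQU^mF-\lambda^mg_m\Omega\|\lesssim\tau\varepsilon_m$. For any $B\in\mathcal R_N$, the vectors $V_m=PU^mF+\lambda^mg_mB$ satisfy
$$TV_m-V_{m+1}=-PUQU^mF+\lambda^mg_m(T-\lambda)B+\lambda^{m+1}(g_m-g_{m+1})B .$$
By (B.3) and the definition of $\varepsilon_m$,
$$\tau\sum_m\varepsilon_m\lesssim R^{-1/2},\qquad\sum_m|g_m|\lesssim\frac{R^{1/2}}\tau,\qquad\sum_m|g_{m+1}-g_m|\lesssim R^{-1/2}.$$
The new packets start outside the window, so $\|PF-P\Psi\|\lesssim R^{-1}$ by (3.10). Since $T$ is a contraction, telescoping gives
$$\|T^mP\Psi-PU^mF\|\lesssim R^{-1/2}(1+\|B\|)+\frac{R^{1/2}}\tau\,\|(T-\lambda)B-\Omega\|. \tag{B.5}$$

*Step 4: the choice of $B$.*

*Case I: $\mathcal G$ is empty.* Take $B=\sum_{l=0}^Nb_le_l$. Then $\|B\|\lesssim1$. By (A.3), (B.1) and the exponential decay of $b_l$, we have $\|(T-\lambda)B-\Omega\|\lesssim\tau R^{-2}$. So the right side of (B.5) is $O(R^{-1/2})$.

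*Case II: $\mathcal G$ is not empty.* Then $\tau_*>0$. Put
$$\sigma=\max_{j\in\mathcal G}|1-z_j^2|,\qquad L=\sigma R+R^{2/3},\qquad\tilde z_j=z_je^{-1/L},\qquad\tilde c_j=\tfrac12(\tilde z_j+\tilde z_j^{-1}).$$
Note that $\sigma\to0$ and $|\tilde c_j-c_j|\lesssim\sigma L^{-1}+L^{-2}$. Take $B=\sum_{l=0}^NB_le_l$, where $B_l=b_l+\sum_{j\in\mathcal G}\rho_j\tilde z_j^{\,l}$. Then $\|B\|\lesssim\sqrt L$. By (A.3), for $l\ge0$,
$$\sum_{l'\ge0}a_{l-l'}B_{l'}-\lambda B_l-\sum_{l'<0}a_{l-l'}\omega_{l'}=\sum_{j\in\mathcal G}\rho_j\Big[(a(\tilde c_j)-\lambda)\tilde z_j^{\,l}+\sum_{l'<0}a_{l-l'}\big(z_j^{l'}-\tilde z_j^{\,l'}\big)\Big].$$
The $\ell^2$ norm of the right side is $O(\sigma L^{-1/2}+L^{-1})$. By (B.1), passing from $a_{l-l'}$ to the true matrix elements costs $O(L^{3/2}R^{-2})$. Discarding the indices $l'>N$ costs $O(e^{-N/L})$, which is negligible. Hence the right side of (B.5) is at most a constant times
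$$\sqrt{L/R}+\sigma\sqrt{R/L}+\frac{R^{1/2}}L+(L/R)^{3/2}\lesssim\sqrt\sigma+R^{-1/6}.$$
This tends to $0$, and the proof is complete. $\square$
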